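# Diverse Teams Vote to Win Against Opponents Who Know Their Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2014) proved that a voting team of diverse agents becomes infallible as it grows, while copies of one agent keep making mistakes. Their states come from a fixed distribution, and they left sequential play as their main open problem. We extend their theorem to games of any length, against an opponent who knows every agent's biases. Under their assumptions, a uniform team can be driven to err on almost every move, while a diverse team of $n$ agents errs on an $O(1/n)$ fraction of its moves. We then replace those assumptions by a necessary and sufficient condition. We determine, with exact constants, the best asymptotic mistake rate of any voting rule and the longest game that can be played flawlessly. Under Mallows noise, every rule covered by the original theorem misses the optimal rate by a factor of at least two.

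## 1 Introduction

Several game-playing programs can be combined by letting them vote on each move. Marcolino et al. [12] observed that different Go programs, combined in this way, can outplay copies of the strongest one. Jiang, Marcolino, Procaccia, Sandholm, Shah and Tambe [8] explained this through two stages of noise. The first gives each agent a persistent, biased view of a state. The second turns that view into a random vote.

Their main result [8, Theorem 2], which we call the *flat theorem*, has two parts. Copies of one agent err with probability at least $\eta/2$, where $\eta$ measures the first-stage noise. For two broad families of voting rules and noise models, the error of a diverse team tends to zero. No rate is given.

The flat theorem draws the state independently of the biases. In a game, the players determine which states arise, and a single bad move may lose. Its authors single out this gap as the main open challenge. The gap matters in practice: an opponent that learns a Go program's blind spots can steer play toward them [16]. Every fixed team has blind spots in a large enough game tree, so good accuracy on a random state does not settle how the team plays.

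The closest other results also leave the opponent out. Caragiannis et al. [3] study how many noisy votes reveal the truth, and Pivato [14] proves jury theorems for many rules and correlated voters. Aksu [1] and Fortuna and Bertalanič [5] derive error floors for agents with shared biases. Meyerson et al. [13] show that $\Theta(\log H)$ independent votes per step suffice to complete an $H$-step task without error. We will see that an informed opponent raises the required team size to $\Theta(H)$.

### 1.1 Our Approach and Results

We keep the two-stage model and add an opponent who has $b$ replies to each move and knows all biases in all states. Biases may be correlated across states, to a degree measured by an *overlap* $\ell$. The flat model is the case of a one-move game.

**Theorem 2 (informal).**

1. *A uniform team errs with probability at least $\eta$ in the flat model. If $b\eta>1$, its mistake rate in a long game can be driven to $1/2$, and to $1$ for large teams using standard rules.*
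2. *Under the assumptions of the flat theorem, a diverse team has mistake rate $O(\ell\log(bm)/n)$ in every game with $m$ alternatives, whatever its length.*
3. *For any compact class of agents, either no rule guarantees error below $1/2$ even in the flat model, or the optimal mistake rate is $(\rho+o(1))\,\ell\log b/n$.*
4. *Flawless play is achievable with probability tending to one for up to about $Jn/\log b$ moves, and no further.*

We give formulas for $\rho$ and $J$ and evaluate them for the Mallows model.

Several tools are borrowed. We bound the opponent's power by mutual information, as Russo and Zou [15] do for adaptive data analysis. Our treatment of overlap follows the read-$k$ families of Gavinsky et al. [6]. We use Csiszár's large-deviation argument for convex sets [4], and the idea of testing by least divergence goes back to Hoeffding [7]. The opponents in our lower bounds search a random tree, in the spirit of [2, 10].

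## 2 Background

Let $A$ be a set of $m\ge2$ alternatives, and $\mathcal L$ the set of their rankings. Write $\sigma(j)$ for the alternative in position $j$ of $\sigma$, and $\sigma([k])$ for the set of the first $k$. A *voting rule* maps each list of votes to a distribution over $A$. It is *neutral* if it commutes with relabeling, and *anonymous* if it ignores the order of the list.

**Families of voting rules.** A rule is *Condorcet consistent* if it selects $a$ whenever $a$ beats each rival in a strict majority of the votes. It is *PD-c* [3] if it selects $a$ whenever, for every $k<m$, strictly more votes have $a$ in their first $k$ positions than have any one rival there. Plurality and Borda count are PD-c.

**Inequalities.** Logarithms are natural. We use $\mathrm{KL}(Q\|P)\le\sum_\sigma (Q(\sigma)-P(\sigma))^2/P(\sigma)$ and the variational inequality

$$\mathbb E_Q[u]\le \mathrm{KL}(Q\|P)+\log\mathbb E_P[e^{u}].\tag{1}$$

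For independent variables with $|X_i|\le G_i$, Hoeffding's inequality gives $\Pr[\sum_i(X_i-\mathbb EX_i)\le -z]\le\exp(-z^2/(2\sum_iG_i^2))$.

### 2.1 Noise Models

Let $\Theta$ be a finite set of ground truths, closed under relabeling. These may be rankings or vectors of qualities. Each $\theta\in\Theta$ determines a true ranking, with best alternative $\mathrm{top}(\theta)$. A *noise model* assigns a distribution over $\mathcal L$ to each ground truth. It is neutral if it commutes with relabeling.

For $\alpha>0$, Jiang et al. [8] define three properties of a neutral model. Each must hold whenever $a$ is truly better than $a'$.

- **PD-$\alpha$.** For each $k<m$, $\Pr[a\in\sigma([k])]-\Pr[a'\in\sigma([k])]\ge\alpha$.
- **PM-$\alpha$.** $\Pr[a\succ_\sigma a']-\Pr[a'\succ_\sigma a]\ge\alpha$.
- **PPM-$\alpha$.** The difference $\Pr[\sigma(i)=a,\sigma(j)=a']-\Pr[\sigma(i)=a',\sigma(j)=a]$ is nonnegative for all $i<j$, and at least $\alpha$ for some $i<j$. This implies PM-$\alpha$.

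The *Mallows-$\phi$* model gives $\sigma$ probability proportional to $\phi^{d_{KT}(\sigma,\theta)}$, where $d_{KT}$ counts the pairs on which two rankings disagree.

**Fact 1** ([8, Lemmas 1 and 2, Theorem 1]). *A PD-$\alpha_1$ model followed by a PD-$\alpha_2$ model is PD-$\alpha_1\alpha_2$. A PPM-$\alpha_1$ model followed by a PM-$\alpha_2$ model is PM-$\alpha_1\alpha_2$. For $\phi\in(0,1)$, Mallows-$\phi$ is PD-$\beta$ and PPM-$\beta$ for some $\beta=\beta(m,\phi)>0$.*

## 3 Theoretical Results

**Games.** A game has a finite state set $S$, ground truths $\theta_s\in\Theta$, an initial distribution $\mu$, a horizon $H$, and transition probabilities $p$. In state $s_t$, the team selects $a_t\in A$ and the opponent selects a reply $r_t\in\{1,\dots,b\}$. Then $s_{t+1}\sim p(\cdot\mid s_t,a_t,r_t)$. Move $t$ is a *mistake* if $a_t\ne\mathrm{top}(\theta_{s_t})$. The *mistake rate* is

$$\gamma=\frac1H\sum_{t=1}^H\Pr[\text{move }t\text{ is a mistake}].$$

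**Agents and teams.** Agent $i$ has a *type* $(P_i^1,P_i^2)$, a pair of noise models. Before play, it receives a biased truth $\sigma_{is}\sim P_i^1(\theta_s)$ for each state. At each visit to $s$, it draws a fresh vote from $P_i^2(\sigma_{is})$. The team applies a voting rule $f$ to the current votes. We write $QP^2$ for the distribution of a vote whose biased truth has distribution $Q$.

A *uniform team* consists of $k$ copies of one agent, which share their biased truths. A *diverse team* has $n$ agents, and its bias profile $w_s=(\sigma_{1s},\dots,\sigma_{ns})$ has law $\mathbf P_s=\bigotimes_iP_i^1(\theta_s)$.

**Correlation across states.** The biases are generated by finitely many independent, finite-valued *features* $W=(W_z)_{z\in Z}$. The profile $w_s$ is a function of the features in a set $Z_s\subseteq Z$. The *overlap* is at most $\ell$ if, along every feasible play, each feature lies in $Z_{s_t}$ for at most $\ell$ times $t$. Independent biases give $\ell=1$ when states do not repeat. Every joint distribution of biases can be represented with $\ell=H$.

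**The opponent.** The opponent knows the game, the team, the rule, $W$, and the whole past. It does not see future votes or future coin flips. Let $\mathrm{err}_s(w)$ be the probability of a mistake in state $s$ with bias profile $w$. Then move $t$ is a mistake with probability $\mathbb E[\mathrm{err}_{s_t}(w_{s_t})]$.

**The tree game.** Our lower bounds use the following game. States are strings of replies, play starts at the empty string, and each reply is appended to the state. All states have the same ground truth. Strings whose length is a multiple of $\ell$ receive independent bias profiles, and every other string inherits its parent's profile. The overlap is at most $\ell$.

### 3.1 Restrictions on Noise Models

The flat theorem uses four assumptions, with constants $\eta,\alpha>0$ common to all agents.

- **A1.** Both stages are neutral.
- **A2.** The first stage puts the best alternative in any given position with probability at most $1-\eta$.
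- **A3.** Both stages are PD-$\alpha$.
- **A4.** The first stage is PPM-$\alpha$ and the second is PM-$\alpha$.

Our exact results need none of them. Let $\mathcal N$ be any nonempty compact set of types. The rule may depend on $\mathcal N$, but is not told which agent has which type.

Call $\mathcal N$ *separable* if the convex hulls of $\{P^1(\theta)P^2:(P^1,P^2)\in\mathcal N\}$ are disjoint for any two ground truths with different best alternatives. Conditions of this kind are classical in hypothesis testing [11].

To obtain rates, we measure how unusual the biases must be to produce a given distribution $x$ of votes. An *explanation of $x$ under $\theta$* is a finite list of weights $\pi_j\ge0$ summing to one, types $(P_j^1,P_j^2)\in\mathcal N$, and distributions $Q_j$ on $\mathcal L$, such that

$$\sum_j\pi_jQ_jP_j^2=x.$$

Its *cost* is $\sum_j\pi_j\mathrm{KL}(Q_j\|P_j^1(\theta))$. Let $I_a(x)\in[0,\infty]$ be the infimum of this cost over all explanations under ground truths with best alternative $a$. Define

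$$\rho=\sup_x\ \max_{B\subseteq A,\ |B|\ge2}\ \frac{|B|-1}{\sum_{a\in B}I_a(x)},\qquad J=\inf_x\ \min_{a\ne a'}\ \max\{I_a(x),I_{a'}(x)\},$$

with $1/0=\infty$ and $1/\infty=0$.

**Lemma 1.** *Each $I_a$ is lower semicontinuous, and its finite values are attained by explanations. The infimum defining $J$ is attained, and $1/(2J)\le\rho\le1/J$. The class $\mathcal N$ is separable if and only if $J>0$.*

The proof is in Appendix A. The next result, proved in Appendix B, evaluates the constants.

**Theorem 1.** *Let $\Theta=\mathcal L$.*

1. *Fix $\phi,\phi'\in(0,1)$. Let $\mathcal N$ consist of the types with a Mallows first stage of parameter in $[0,\phi]$ and a Mallows-$\phi'$ second stage. Then*
$$\rho=\frac1{C_\phi},\qquad J=\frac{C_\phi}2,\qquad\text{where }C_\phi=\log\frac{(1+\phi)^2}{4\phi}.$$
2. *For the class of all types satisfying A1 and A3, $\rho\ge c_m\alpha^{-3}$ for all sufficiently small $\alpha$, where $c_m>0$ depends only on $m$.*
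3. *For the class of all types satisfying A1 and A4, $\rho\ge\alpha^{-4}/24$ whenever $m\ge3$ and $\alpha\le1/6$.*

### 3.2 Steering and the Main Theoretical Result

Two lemmas describe the opponent's power. The first limits how unusual the visited states can be. Let

$$\psi(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)+\gamma\log(m-1).$$

This function is concave, is at most $\log m$, and tends to $0$ as $\gamma\to0$.

**Lemma 2.** *Suppose a diverse team has mistake rate $\gamma$ in a game of overlap at most $\ell$. For any functions $u_s:\mathcal L^n\to\mathbb R$,*

$$\frac1H\sum_{t=1}^H\mathbb E[u_{s_t}(w_{s_t})]\le\ell\big(\log b+\psi(\gamma)\big)+\max_s\log\mathbb E_{\mathbf P_s}[e^{u_s}].$$

The second shows that a rule which resists steering must favor every alternative that explains the votes cheaply. Let $R_n(f)$ be the supremum of $\gamma$ over diverse teams in $\mathcal N^n$, games with $b$ replies and overlap at most $\ell$, and opponents. Let $f_a(x^n)$ be the probability that $f$ selects $a$ on $n$ independent votes from $x$.

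**Lemma 3.** *Let $b\ge2$ and $0<c<c'$. There is a constant $K=K(b,\ell,c,c')$ such that, if $R_n(f)\le c\,\ell\log b/n$, then*

$$1-f_a(x^n)\le c'I_a(x)+K/n\qquad\text{for all }a\text{ and }x.$$

These lemmas are proved in Appendices C and D, and the main result in Appendix E. We call a team and rule *standard* if they meet either hypothesis of the flat theorem:

- (i) A1 and A3 hold and $f$ is PD-c.
- (ii) A1 and A4 hold and $f$ is Condorcet consistent.

**Theorem 2.**

1. **Uniform teams.** *Assume A1 and A2, and let $f$ be neutral. If $H=1$, every uniform team has $\gamma\ge\eta$. If $b\eta>1$, then in the tree game with $\ell=1$ some opponent forces $\gamma\ge(1-\xi_H)/2$, where $\xi_H\to0$ as $H\to\infty$ at a rate depending only on $b$ and $\eta$. If the team and rule are also standard, that opponent forces*
$$\gamma\ge(1-\xi_H)\big(1-m^2e^{-k\alpha^2/2}\big).$$

2. **Diverse teams.** *For a standard diverse team and rule, every game of overlap at most $\ell$, and every opponent,*
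$$\gamma\le\frac{24\,\ell\log(bm)}{n\alpha^d}+m^2e^{-n\alpha^4/8},$$
*where $d=3$ in case (i) and $d=4$ in case (ii).*

3. **The optimal rate.** *If $\mathcal N$ is not separable, then for every $n$ and $f$, some team in $\mathcal N^n$ has $\gamma\ge1/2$ in a one-move game. If $\mathcal N$ is separable, there is an anonymous rule $f^\star$ such that, for all $b\ge2$, all $\ell\ge1$ and every rule $f$,*
$$\lim_{n\to\infty}nR_n(f^\star)=\rho\,\ell\log b\le\liminf_{n\to\infty}nR_n(f).$$

4. **Flawless play.** *Fix $b\ge2$ and $h>0$, and let $H=\lceil hn\rceil$. If $h\log b<J$, some deterministic rule makes no mistake with probability $1-o(1)$, uniformly over teams in $\mathcal N^n$, games of any overlap, and opponents. If $h\log b>J$, then for every rule there are teams in $\mathcal N^n$, games of overlap $1$ and opponents for which this probability is at most $1/2+o(1)$.*

The proofs of part 2 and of the first claim of part 1 also apply when each state has its own set of at most $m$ alternatives. Taking $H=1$ therefore recovers the flat theorem, with a convergence rate and with $\eta$ in place of $\eta/2$. By Theorem 1 and part 3, no voting rule improves the exponent $d$ in part 2 when $m\ge3$.

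Part 4 bears directly on winning. In a deterministic game that starts from a won position, and in which best moves preserve the win, a flawless team wins.

The rule $f^\star$ hedges. Roughly, it selects each alternative $a$ with probability at least $1-\rho I_a(\hat x)$, where $\hat x$ is the empirical distribution of the votes. The constant $\rho$ is the smallest for which these demands can always be met together. The opponent's gain in a state is then at most proportional to the number of moves it needs to find such a state.

## 4 Consequences for the Mallows Model

**Corollary 1.** *For the class in Theorem 1(1) and $b\ge2$, the optimal mistake rate is*

$$(1+o(1))\,\frac{\ell\log b}{n\log\frac{(1+\phi)^2}{4\phi}}.$$

*For every PD-c or Condorcet consistent rule $f$, $R_n(f)$ is at least $2-o(1)$ times as large.*

The proof is in Appendix F. The factor two arises because a standard rule commits to a wrong alternative as soon as the biases are more than halfway to a competing ground truth.

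The leading term depends on neither $m$ nor $\phi'$. The proof of Theorem 2(3) needs only that a vote takes finitely many values, and the calculation of $\rho$ needs only that $Q\mapsto QP^2$ is injective. So the optimum is unchanged if each agent casts any fixed number of independent votes, or even reveals its biased truth. To first order, doubling the number of distinct agents halves the mistake rate, and running each agent twice gains nothing.

## 5 Discussion

An informed opponent slows the convergence of a diverse team from exponential to $1/n$, but cannot stop it. The same opponent can make a large uniform team wrong almost all the time. Sequential play thus widens the gap that the flat theorem identified.

The results have limits. The lower bounds are worst-case over games, allow the opponent unlimited computation, and concern rules that see only the current votes. Parts 3 and 4 are asymptotic for a fixed class $\mathcal N$, and we do not claim that $f^\star$ is efficiently computable. As in [8], different agents have independent biases within a state. We report no experiments.

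## A Proof of Lemma 1

By Carathéodory's theorem, an explanation of finite cost can be reduced to $m!+2$ components without changing $x$ or the cost. Lists of this length, together with $\theta$, form a compact set. On this set, $x$ is continuous and the cost is lower semicontinuous, with $0\cdot\infty=0$. Passing to convergent subsequences shows that finite values of $I_a$ are attained and that $I_a$ is lower semicontinuous. Hence $J$ is attained too.

A minimizer for $J$ shows that $\rho\ge1/(2J)$. For any $x$ and $B$, all but at most one $a\in B$ have $I_a(x)\ge J$, so $\rho\le1/J$.

An explanation has cost zero exactly when $Q_j=P^1_j(\theta)$ for all $j$ of positive weight. Thus $J=0$ exactly when two of the hulls, for ground truths with different best alternatives, intersect. ∎

## B Proof of Theorem 1

### Part 1: The Mallows model

Encode rankings by their pairwise comparisons, as in [9]. The matrix $((\phi')^{d_{KT}(\sigma,\sigma')})$ is then a principal submatrix of a tensor power of $\begin{pmatrix}1&\phi'\\ \phi'&1\end{pmatrix}$, so it is positive definite. Hence $P^2$ is invertible, and all explanations of a given $x$ have the same average $\bar Q=\sum_j\pi_jQ_j$. We may assume that $x$ has an explanation, since otherwise all costs are infinite.

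Fix $B$ of size $r\ge2$. For $a\in B$, let $X_a(\sigma)$ count the members of $B$ above $a$ in $\sigma$. Take any first stage in the class and any ground truth with best alternative $a$, and let $q_i=\Pr[X_a=i]$.

Exchanging $a$ with the nearest member of $B$ above it is a bijection from $\{X_a=i+1\}$ to $\{X_a=i\}$. It corrects an inverted pair, so it lowers $d_{KT}$ by at least one. Thus $q_{i+1}\le\phi q_i$.

The sequences $q_i\phi^{-i}$ and $\phi^i$ are therefore both nonincreasing. Chebyshev's sum inequality gives

$$\mathbb E[\phi^{-X_a}]=\sum_{i=0}^{r-1}q_i\phi^{-i}\le\frac r{\sum_{i=0}^{r-1}\phi^i}.$$

Apply (1) with $u=X_a\log(1/\phi)$ to each component of an explanation, and average:

$$I_a(x)\ge\mathbb E_{\bar Q}[X_a]\log\frac1\phi+\log\Big(\frac1r\sum_{i=0}^{r-1}\phi^i\Big).$$

Every ranking has $\sum_{a\in B}X_a=r(r-1)/2$. Writing $\phi=e^{-2y}$, we obtain

$$\sum_{a\in B}I_a(x)\ge r\log\frac{\sinh ry}{r\sinh y}.$$

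For $r=2$, the right side is $2\log\cosh y=C_\phi$. For $r\ge3$, since $\sinh(ry)/r$ increases with $r$,

$$\frac{\sinh ry}{r\sinh y}\ge\frac{4\cosh^2y-1}3\ge\cosh^2y,$$

so the right side is at least $rC_\phi$. It follows that $\rho\le1/C_\phi$ and $J\ge C_\phi/2$.

For the reverse inequalities, let $\theta$ and $\theta'$ differ by exchanging their first two alternatives, $a=\mathrm{top}(\theta)$ and $a'=\mathrm{top}(\theta')$. Let $P^1$ be Mallows-$\phi$, and put

$$Q_\lambda=(1-\lambda)P^1(\theta)+\lambda P^1(\theta').\tag{2}$$

The ratio $Q_{1/2}/P^1(\theta)$ is $(1+\phi)/2$ where $a\succ a'$, and $(1+\phi)/(2\phi)$ elsewhere. Each of these events has probability $1/2$ under $Q_{1/2}$. So $\mathrm{KL}(Q_{1/2}\|P^1(\theta))=C_\phi/2$, and likewise for $\theta'$. Taking $x=Q_{1/2}P^2$ finishes the proof.

### Part 2: Assumption A3

Let $M$ be Mallows-$\frac12$, which is PD-$\beta$ for some $\beta=\beta(m)>0$. Let $U$ be uniform. Suppose that $\tau=\alpha/\beta\le1/m!$, and let $M_\tau=(1-\tau)U+\tau M$. The types $(M_\tau,M_\tau)$ and $(M_\tau,M)$ satisfy A1 and A3.

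Fix any $\theta$, and put $V=M(\theta)-U$. Give the first type weight $1/(1+\tau)$ and its own first-stage law $Q_1=U+\tau V$. Give the second type weight $\tau/(1+\tau)$ and the distribution $Q_2=U-\tau V$. Since $UM=U$,

$$Q_1M_\tau=U+\tau^2VM,\qquad Q_2M=U-\tau VM.$$

These average to $U$. Since $Q_1\ge1/(2\,m!)$ pointwise and $\sum_\sigma V(\sigma)^2\le1$, the cost is at most

$$\tau\sum_\sigma\frac{(2\tau V(\sigma))^2}{Q_1(\sigma)}\le8\,m!\,\tau^3.$$

This bounds $I_a(U)$ for every $a$. Hence $\rho\ge\beta^3/(16\,m!\,\alpha^3)$.

### Part 3: Assumption A4

Number the alternatives in their true order. All our noise models permute only the first three positions, and are extended to other inputs by neutrality. Let $U$ be uniform on the six orders of $1,2,3$, and let $\delta_\sigma$ be a point mass. We use two types.

- Type I has first stage $(1-\alpha)U+\alpha\delta_{123}$. Its second stage exchanges the first two positions with probability $(1-\alpha)/2$, and otherwise does nothing.
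- Type II has first stage $(1-3\alpha)U+\alpha(\delta_{123}+\delta_{213}+\delta_{132})$. Its second stage reverses the first three positions with probability $(1-\alpha)/2$, and otherwise does nothing.

Both second stages are PM-$\alpha$. In both first stages, correcting an inverted pair never lowers the probability of a ranking. For Type I, the ranking $123$ supplies a gap of $\alpha$ for each pair in $\{1,2,3\}$. For Type II, the gaps come from $132$ against $231$, $123$ against $321$, and $213$ against $312$. Any other pair is never inverted and has a gap of at least $1/3$. So A4 holds.

Define

$$v(Q)=\big(Q(123)-Q(213),\ Q(132)-Q(231),\ Q(312)-Q(321)\big).$$

The two first stages have $v=(\alpha,0,0)$ and $v=(0,\alpha,0)$. Exchanging the first two positions maps $v$ to $(-v_1,v_3,v_2)$. Reversal maps it to $(-v_3,-v_2,-v_1)$.

Change four probabilities of each first stage by $\pm\alpha^2/2$, to obtain distributions with

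$$v(Q_{\rm I})=(\alpha,-\alpha^2,-\alpha^2),\qquad v(Q_{\rm II})=(-\alpha^2,\alpha,\alpha^2).$$

All six original probabilities are at least $1/12$, so each divergence is at most $12\alpha^4$.

After the second stages, the two vectors become $(\alpha^2,-\alpha^2,-\alpha^2)$ and its negative. With equal weights, we therefore explain a distribution $x$ with $v(x)=0$. This $x$ is invariant under exchanging the labels $1$ and $2$. By neutrality, both $I_1(x)$ and $I_2(x)$ are at most $12\alpha^4$, so $\rho\ge1/(24\alpha^4)$. ∎

## C Proof of Lemma 2

Let $\Gamma=(s_1,a_1,r_1,\dots,s_H,a_H)$ be the play. Expand the mutual information $\mathrm{MI}(W;\Gamma)$ by the chain rule.

- Each state contributes zero, since it is independent of $W$ given the earlier coordinates.
- Each reply contributes at most $\log b$.
- Move $a_t$ contributes at most its entropy given $s_t$. By Fano's inequality, this is at most $\psi(\Pr[\text{move }t\text{ is a mistake}])$.

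By concavity of $\psi$,

$$\mathrm{MI}(W;\Gamma)\le H\big(\log b+\psi(\gamma)\big).\tag{3}$$

Let $\omega=\bigotimes_z\omega_z$ be the law of $W$. Fix a play $g$ of positive probability, and let $\nu$ be the law of $W$ given $\Gamma=g$. We need the divergence form of Shearer's inequality (cf. [6]), and include its proof.

Order $Z$, and put $d_z=\mathbb E_\nu[\mathrm{KL}(\nu(W_z\in\cdot\mid W_{<z})\|\omega_z)]\ge0$. The chain rule gives $\mathrm{KL}(\nu\|\omega)=\sum_zd_z$. By convexity, conditioning on fewer coordinates can only decrease each term. Hence the marginals on any $Z'\subseteq Z$ have divergence at most $\sum_{z\in Z'}d_z$.

Let $\nu_t$ be the law of $w_{s_t}$ under $\nu$. By data processing and the bound on the overlap,

$$\sum_t\mathrm{KL}(\nu_t\|\mathbf P_{s_t})\le\sum_t\sum_{z\in Z_{s_t}}d_z\le\ell\,\mathrm{KL}(\nu\|\omega).$$

Applying (1) at each time gives

$$\sum_t\mathbb E[u_{s_t}(w_{s_t})\mid\Gamma=g]\le\ell\,\mathrm{KL}(\nu\|\omega)+H\max_s\log\mathbb E_{\mathbf P_s}[e^{u_s}].$$

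The average of $\mathrm{KL}(\nu\|\omega)$ over $g$ is $\mathrm{MI}(W;\Gamma)$, so (3) completes the proof. ∎

## D Proof of Lemma 3

Choose $\kappa\ge1$ such that $c''=c/(1-e^{-\kappa})<c'$. Fix a team and a ground truth $\theta$. Write $\mathbf P$ and $\mathrm{err}$ for the corresponding law of the bias profile and mistake probability.

**A tail bound.** Let $u\in(0,1]$, and suppose that $q=\mathbf P[\mathrm{err}\ge u]>0$. Let $L$ be the least multiple of $\ell$ with $b^L\ge\kappa/q$, and consider the tree game of horizon $L+\ell$.

With probability at least $1-e^{-\kappa}$, one of the $b^L$ independent profiles at depth $L$ has $\mathrm{err}\ge u$. The opponent steers there. Each of the last $\ell$ moves is then a mistake with probability at least $u$. Therefore

$$\frac{c\,\ell\log b}n\ge R_n(f)\ge\frac{(1-e^{-\kappa})\,u\,\ell}{\log_b(\kappa/q)+2\ell}.$$

Rearranging gives $q\le\kappa b^{2\ell}e^{-nu/c''}$, which also holds when $q=0$. Consequently,

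$$\mathbb E_{\mathbf P}[e^{n\,\mathrm{err}/c'}]=1+\int_0^1\frac n{c'}e^{nu/c'}\,\mathbf P[\mathrm{err}\ge u]\,du\le1+\frac{\kappa b^{2\ell}c''}{c'-c''}.$$

Let $K$ be $c'$ times the logarithm of the right side. By (1), every distribution $\mathbf Q$ on $\mathcal L^n$ satisfies

$$\mathbb E_{\mathbf Q}[\mathrm{err}]\le\frac{c'}n\mathrm{KL}(\mathbf Q\|\mathbf P)+\frac Kn.\tag{4}$$

**A random team.** We may assume that $I_a(x)<\infty$. Take an explanation attaining it, under a ground truth $\theta$. Draw indices $j_1,\dots,j_n$ independently from $\pi$, and give agent $i$ the type with index $j_i$. Put

$$\mathbf P=\bigotimes_iP^1_{j_i}(\theta),\qquad\mathbf Q=\bigotimes_iQ_{j_i}.\tag{5}$$

If we draw the indices, then the biases from $\mathbf Q$, and then the votes, the votes are independent with law $x$. So the average of $\mathbb E_{\mathbf Q}[\mathrm{err}]$ over teams is $1-f_a(x^n)$. The average of $\mathrm{KL}(\mathbf Q\|\mathbf P)$ is $nI_a(x)$. Averaging (4) proves the lemma. ∎

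## E Proof of Theorem 2

### Part 1: Uniform teams

Since $P^2$ and $f$ are neutral, there are probabilities $v_1,\dots,v_m$, summing to one, such that a team with biased truth $\sigma$ selects $\sigma(j)$ with probability $v_j$. By A2, its accuracy in a fixed state is

$$\sum_jv_j\Pr[\sigma(j)=\mathrm{top}(\theta)]\le1-\eta.$$

This proves the claim for $H=1$.

Now let $j$ maximize $v_j$. Call a state of the tree game *bad* if its biased truth does not have the best alternative in position $j$. In a bad state, the team's accuracy is $v_{j'}$ for some $j'\ne j$. Its mistake probability is thus at least $\max\{1/2,v_j\}$.

States are bad independently, each with probability at least $\eta$. Extend the tree to infinite depth. Since $b\eta>1$, the branching process of bad states is supercritical. Each state therefore begins an infinite path of bad states with probability at least some $\zeta=\zeta(b,\eta)>0$.

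Let $L=\lceil\sqrt H\rceil$. The opponent looks for such a path in the $b^L$ independent subtrees at depth $L$, and follows one if it exists. This gives $\gamma\ge(1-\xi_H)\max\{1/2,v_j\}$, where

$$1-\xi_H=\big(1-(1-\zeta)^{b^L}\big)(1-L/H).$$

For a standard team and rule, $f$ selects $\sigma(1)$ whenever $\sigma(1)$ wins at most $(m-1)^2$ positional or pairwise comparisons. Given $\sigma$, each margin is a sum of $k$ independent variables in $[-1,1]$ with mean at least $\alpha$. Hoeffding's inequality gives $v_j\ge v_1\ge1-m^2e^{-k\alpha^2/2}$.

### Part 2: Diverse teams

Fix a state with best alternative $a^*$, and a rival $a$.

*Case (i).* Fix $k<m$. Let $Y_i$ be the indicator that vote $i$ has $a^*$ in its first $k$ positions, minus the same indicator for $a$. Let $F_i(j)$ be the probability that the $j$th alternative of agent $i$'s biased truth lands in the first $k$ positions of its vote. By neutrality, this does not depend on the biased truth.

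By A3, $F_i(j)-F_i(j+1)\ge\alpha$, so $G_i=F_i(1)-F_i(m)$ lies in $[\alpha,1]$. The conditional mean $\bar Y_i=\mathbb E[Y_i\mid w_s]$ is

$$\bar Y_i=\sum_{j<m}\big(F_i(j)-F_i(j+1)\big)\big(\mathbf 1[a^*\in\sigma_{is}([j])]-\mathbf 1[a\in\sigma_{is}([j])]\big).$$

Hence $|\bar Y_i|\le G_i$, and A3 for the first stage gives $\mathbb E\bar Y_i\ge\alpha G_i$. Using Hoeffding's inequality and $G_i^2\le G_i$,

$$\Pr\Big[\sum_i\bar Y_i<\frac{n\alpha^2}2\Big]\le\Pr\Big[\sum_i\bar Y_i<\frac\alpha2\sum_iG_i\Big]\le\exp\Big(-\frac{\alpha^2(\sum_iG_i)^2}{8\sum_iG_i^2}\Big)\le e^{-n\alpha^3/8}.$$

*Case (ii).* Let $Y_i=1$ if vote $i$ prefers $a^*$ to $a$, and $Y_i=-1$ otherwise. Define $\bar Y_i$ as before. Fact 1 gives $\mathbb E\bar Y_i\ge\alpha^2$, so $\Pr[\sum_i\bar Y_i<n\alpha^2/2]\le e^{-n\alpha^4/8}$.

In both cases, call $w_s$ a *trap* if $\sum_i\bar Y_i<n\alpha^2/2$ for one of the at most $(m-1)^2$ comparisons. The rule selects $a^*$ if every sum $\sum_iY_i$ is positive. Outside traps, Hoeffding's inequality for the votes therefore gives $\mathrm{err}_s\le m^2e^{-n\alpha^4/8}$.

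Let $u_s$ equal $n\alpha^d/8$ on traps and $0$ elsewhere. Then $\mathbb E_{\mathbf P_s}[e^{u_s}]\le1+(m-1)^2\le m^2$. By Lemma 2, the expected fraction of moves made in traps is at most

$$\frac{8\,(\ell\log(bm)+2\log m)}{n\alpha^d}\le\frac{24\,\ell\log(bm)}{n\alpha^d}.$$

Adding the two contributions proves part 2.

### Part 3: The optimal rate

**Classes that are not separable.** By Lemma 1, some $x$ has $I_a(x)=I_{a'}(x)=0$ with $a\ne a'$. One of these alternatives, say $a$, has $f_a(x^n)\le1/2$. In (5) we have $\mathbf Q=\mathbf P$, so the random team errs with probability at least $1/2$. Some fixed team does so too.

From now on, $\mathcal N$ is separable, so $\rho<\infty$.

**Lower bound.** Suppose that $\liminf_n nR_n(f)<\rho\,\ell\log b$. Then the hypothesis of Lemma 3 holds for infinitely many $n$, with some $0<c<c'<\rho$. For these $n$ and all $x$ and $B$,

$$|B|-1\le\sum_{a\in B}\big(1-f_a(x^n)\big)\le c'\sum_{a\in B}I_a(x)+\frac{mK}n.$$

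Letting $n\to\infty$ gives $\rho\le c'$, a contradiction.

**Two estimates.** For $\delta>0$, let $I_a^\delta(x)$ be the minimum of $I_a(y)$ over distributions $y$ with $\|y-x\|_\infty\le\delta$. Cover the simplex of distributions on $\mathcal L$ by $N=N(m,\delta)$ nonempty closed convex *cells*, each of diameter at most $\delta/2$ in this norm.

Fix a team and a state with best alternative $a$. For a cell $E$, put $\iota_E=\min_{y\in E}I_a(y)$. Let $\hat x$ be the empirical distribution of the votes. Its mean given the biases is $\bar x=\frac1n\sum_iP_i^2(\sigma_{is})$.

The first estimate is

$$\mathbf P_s[\bar x\in E]\le e^{-n\iota_E}.\tag{6}$$

To prove it, assume that the event has positive probability. Following [4], let $\mathbf Q$ be $\mathbf P_s$ conditioned on the event, with marginals $Q_i$. By convexity, $y=\frac1n\sum_iQ_iP_i^2=\mathbb E_{\mathbf Q}[\bar x]$ lies in $E$. Since $\mathbf P_s$ is a product,

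$$-\log\mathbf P_s[\bar x\in E]=\mathrm{KL}(\mathbf Q\|\mathbf P_s)\ge\sum_i\mathrm{KL}(Q_i\|P_i^1(\theta_s))\ge nI_a(y)\ge n\iota_E.$$

For the second estimate, put $\varepsilon_n=2\,m!\,e^{-n\delta^2/2}$. Given the biases, Hoeffding's inequality shows that $\|\hat x-\bar x\|_\infty\le\delta/2$ except with probability $\varepsilon_n$. Hence

$$\bar x\in E\quad\Longrightarrow\quad\Pr[I_a^\delta(\hat x)>\iota_E\mid w_s]\le\varepsilon_n.\tag{7}$$

**The rule.** Fix $c>\rho$. For all sufficiently small $\delta$,

$$c\sum_{a\in B}I_a^\delta(x)\ge|B|-1+m\delta\qquad\text{for all }x\text{ and all }|B|\ge2.\tag{8}$$

Otherwise, take violations with $\delta\to0$, a fixed $B$, and points converging to some $x$. Lower semicontinuity gives $c\sum_{a\in B}I_a(x)\le|B|-1$, contrary to $c>\rho$.

Fix such a $\delta$, write $z_+=\max\{z,0\}$, and define

$$g_a(x)=\min\big\{1,\ (1+\delta-cI_a^\delta(x))_+\big\}.$$

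We claim that $\sum_ag_a(x)\le1$. Let $B=\{a:g_a(x)>0\}$. The claim is clear if $|B|\le1$. Otherwise, (8) bounds the sum by $|B|(1+\delta)-(|B|-1+m\delta)\le1$.

The rule gives each alternative $a$ probability $g_a(\hat x)$ and spreads the remaining probability uniformly. It is anonymous, and depends on neither $b$ nor $\ell$.

**Upper bound.** Since $1-g_a(x)\le(cI_a^\delta(x)-\delta)_+$, (7) gives

$$\mathrm{err}_s(w_s)\le\varepsilon_n+(c\,\iota_E-\delta)_+\qquad\text{whenever }\bar x\in E.$$

By (6), cells with $\iota_E=\infty$ have probability zero, and

$$\mathbb E_{\mathbf P_s}[e^{n\,\mathrm{err}_s/c}]\le e^{n\varepsilon_n/c}\Big(1+\sum_{E:\ \delta/c<\iota_E<\infty}e^{-n\iota_E}e^{n\iota_E-n\delta/c}\Big)\le e^{n\varepsilon_n/c}\big(1+Ne^{-n\delta/c}\big).$$

Let $\Lambda_n(c)$ be the logarithm of the last expression. It tends to zero as $n\to\infty$, and does not depend on the team or the game. Lemma 2, with $u_s=n\,\mathrm{err}_s/c$, gives

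$$n\gamma\le c\big(\ell\log b+\ell\psi(\gamma)+\Lambda_n(c)\big).\tag{9}$$

Choose $c_n>\rho$ tending to $\rho$ slowly enough that $\Lambda_n(c_n)\to0$. On $n$ votes, let $f^\star$ be the rule above with $c=c_n$.

Since $\psi\le\log m$, (9) shows that $\gamma=O(1/n)$ uniformly over teams, games and opponents. So $\psi(\gamma)\to0$ uniformly. A second use of (9) gives $\limsup_n nR_n(f^\star)\le\rho\,\ell\log b$.

### Part 4: Flawless play

**Below the threshold.** Choose $c$ with $h\log b<c<J$. By the compactness argument used for (8), there is $\delta>0$ such that no $x$ has $I_a^\delta(x)\le c$ for two different alternatives. Use the rule that selects an alternative minimizing $I_a^\delta(\hat x)$, with ties broken in a fixed order.

Now call $w_s$ a trap if $\bar x$ lies in a cell with $\iota_E>c$. By (6), this has probability at most $Ne^{-cn}$ in each state. By (7), $\mathrm{err}_s\le\varepsilon_n$ outside traps.

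Condition on $W$, and bound the conditional probability of each move and each reply by one. The probability that the first $t-1$ moves are correct and $w_{s_t}$ is a trap is then at most

$$\sum_{r_1,\dots,r_{t-1}}\ \sum_{s_1,\dots,s_t}\mu(s_1)\prod_{j<t}p\big(s_{j+1}\mid s_j,\mathrm{top}(\theta_{s_j}),r_j\big)\ \mathbf 1[w_{s_t}\text{ is a trap}].$$

Its expectation is at most $b^{t-1}Ne^{-cn}$, whatever the overlap. The first mistake, if there is one, occurs either in a trap or outside one. So the probability of any mistake is at most $b^HNe^{-cn}+H\varepsilon_n$, which tends to zero.

**Above the threshold.** Choose $c$ with $J<c<h\log b$. Take $x$ and $a\ne a'$ with $I_a(x),I_{a'}(x)\le J$, and fix an optimal explanation for each. For each $n$, one of the two alternatives, say $a$, has $f_a(x^n)\le1/2$.

Form the random team (5), and let $\chi=\mathbf Q[\mathbf Q/\mathbf P>e^{cn}]$. Under the joint draw of the team and of biases from $\mathbf Q$, the variable $\log(\mathbf Q/\mathbf P)$ is a sum of $n$ bounded i.i.d. terms with mean $I_a(x)<c$. So the average of $\chi$ over teams tends to zero.

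Use the tree game with $\ell=1$. Its last level has $D=b^{H-1}$ independent bias profiles, and the opponent steers to one that maximizes $\mathrm{err}$. For $u\in[0,1]$, let $T=\{\mathrm{err}\ge u\}$. Then

$$\mathbf Q[T]-\chi\le\min\{1,e^{cn}\mathbf P[T]\}.$$

By concavity of $1-e^{-z}$, the probability that some last-level profile lies in $T$ is at least

$$1-e^{-D\,\mathbf P[T]}\ge\big(1-e^{-De^{-cn}}\big)\min\{1,e^{cn}\mathbf P[T]\}\ge\big(1-e^{-De^{-cn}}\big)\big(\mathbf Q[T]-\chi\big).$$

Integrate over $u$ and average over teams. Since $De^{-cn}\to\infty$, the last move is a mistake with probability at least $1-f_a(x^n)-o(1)\ge1/2-o(1)$. Some fixed team errs at least this often. ∎

## F Proof of Corollary 1

The optimal rate follows from Theorems 1(1) and 2(3).

Let $f$ be PD-c or Condorcet consistent. Take $\theta,\theta',a,a'$ and $Q_\lambda$ from (2), with $\lambda>1/2$, and put $x=Q_\lambda P^2$. By Fact 1, the composed noise model is PD-$\beta$ and PM-$\beta$ for some $\beta>0$.

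Under both $\theta$ and $\theta'$, the alternative $a'$ has positive expected positional and pairwise margins over every alternative outside $\{a,a'\}$. The same is therefore true under $x$. By symmetry, each expected margin of $a'$ over $a$ under $x$ is $2\lambda-1$ times its value under $\theta'$, and so is positive. By the law of large numbers, $f_{a'}(x^n)\to1$.

Suppose that $R_n(f)\le c\,\ell\log b/n$ for infinitely many $n$, with $c>0$. Lemma 3 gives

$$1\le c'I_a(x)\le c'\,\mathrm{KL}(Q_\lambda\|P^1(\theta))\qquad\text{for every }c'>c.$$

Letting $\lambda\downarrow1/2$ and $c'\downarrow c$, we obtain $c\ge2/C_\phi=2\rho$. ∎
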